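\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\F}{{\cal F}}
\newcommand{\G}{{\cal G}}
\newcommand{\Z}{{\mathbb Z}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Central Limit Theorem in Lebesgue-Riesz spaces under one-point strong mixing:}

{\bf exact rates for bounded fields and the exceptional exponent $p=4$}

\vspace{5mm}
{\bf Abstract}
\end{center}

We consider stationary, ergodic, centered random fields on $\Z^d$ with values in a separable infinite-dimensional space $L^p$, $2\le p<\infty$. Dependence is measured by the strong mixing coefficient $\alpha(r)$ between one observation and all those at distance at least $r$ (for $d=1$, only the past ones).

For $p\ne4$ we prove that a monotone rate $\alpha(r)\le a(r)$ guarantees the Central Limit Theorem (CLT) for all bounded fields if and only if
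$$\sum_r r^{\,d\max(1,p/4)-1}\,a(r)<\infty .$$
For $p<4$ the Doukhan-Massart-Rio condition, known for Hilbert spaces, is sufficient for unbounded fields as well. At $p=4$, $d=1$ the criterion fails: there is a bounded sequence with $\sum\alpha(r)<\infty$ and no CLT. For $p=4$ we determine the threshold only up to logarithms.

\begin{center}{\bf Key words and phrases}\end{center}

Central Limit Theorem, Lebesgue-Riesz space, random sequences and fields, strong mixing coefficient, quantile function, moment estimates, Grothendieck's inequality, conditional variance, maximal correlation.

\section{Statement of problem, definitions, previous results.}

Let $(T,\mu)$ be a sigma-finite measure space and $2\le p<\infty$. We assume that the real space $L^p=L^p(T,\mu)$ is separable and infinite-dimensional, and write $\|x\|$ for its norm. For a random element $Y$ of $L^p$ put
$$\|Y\|_s=(\E\|Y\|^s)^{1/s},\qquad Q_Y(u)=\inf\{y\ge0:\ \PP(\|Y\|>y)\le u\}.$$

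Let $\xi_i=\xi_i(t)$, $i\in\Z^d$, be a strictly stationary centered field of random elements of $L^p$. We always use versions that are jointly measurable in $t$ and the sample point. Put $Q=Q_{\xi_0}$ and
$$S(\Lambda)=\sum_{i\in\Lambda}\xi_i,\qquad \Lambda_n=\{1,\dots,n\}^d,\qquad S_n=n^{-d/2}S(\Lambda_n).$$
The field is {\it bounded} if $\|\xi_0\|$ is essentially bounded.

{\bf Definition 1.1.} The field satisfies the CLT if $S_n$ converges in distribution in $L^p$ to a centered, possibly degenerate, Gaussian element.

For sigma-fields ${\cal A},\F$ let $\alpha({\cal A},\F)=\sup|\PP(A\cap F)-\PP(A)\PP(F)|$, where $A\in{\cal A}$, $F\in\F$. Let $|i|$ be the maximum norm on $\Z^d$, and
$$\F_{i,r}=\sigma(\xi_j:\ j\le i-r)\quad(d=1),\qquad \F_{i,r}=\sigma(\xi_j:\ |j-i|\ge r)\quad(d\ge2).$$

{\bf Definition 1.2.} The {\it one-point mixing coefficient} is $\alpha(r)=\alpha(\sigma(\xi_0),\F_{0,r})$ for $r\ge1$. We set $\alpha(0)=1$.

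For $d=1$ this coefficient does not exceed Rosenblatt's, which involves the whole future. For $d\ge2$ it is the coefficient $\alpha_{1,\infty}$ of Bolthausen \cite{Bo}. Some restriction on the size of one set is customary there, since mixing between two arbitrary infinite sets forces $\rho$-mixing \cite{Br}.

Formica, Ostrovsky and Sirota \cite{FOS} study the mixing rates that yield the CLT in $L^p$. For $d=1$ and even $p$ they use Utev's inequality, moments of order $v>p$, and the condition $\sum r^{p/2-1}\alpha(r)^{1-p/v}<\infty$ on Rosenblatt's coefficient.

On the real line the sharp condition is that of Doukhan, Massart and Rio \cite{DMR}. In dimension $d$ it reads
\begin{equation}\label{DMR}
\sum_{r\ge0}(r+1)^{d-1}\int_0^{\alpha(r)}Q^2(u)\,du<\infty .
\end{equation}
It remains sufficient with the one-point coefficient, both for real ergodic fields \cite{De,DR} and for ergodic sequences in a Hilbert space \cite{MPU,DM1}.

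For sequences in $L^p$, $p>2$, the closest results are two criteria in terms of conditional expectations, due to Bigot \cite{Bi} and Cuny \cite{Cu}. Combined with Lemma 2.1 below, they give the CLT for bounded sequences when, respectively,
$$\sum_r\alpha(r)^{2/p}<\infty\qquad\hbox{or}\qquad\sum_r r^{-1/2}\alpha(r)^{\min(1/2,\,2/p)}<\infty .$$

{\bf Our purpose is to find the necessary and sufficient rate of one-point mixing for bounded fields, for all $d$ and all $p\ge2$, $p\ne4$. We also show that, for sequences, (\ref{DMR}) is sufficient in $L^p$, $p\ge 2$, exactly when $p<4$.}

For example, let $d=1$, $p>4$ and $a(r)=r^{-p/4}\log^{-b}(r+2)$. Cuny's criterion applies for $b>p/2$, the other two conditions above do not apply, and the exact answer is $b>1$.

The following notation is used throughout:
$$q=\max(2,p/2),\qquad N_l=2^{ld},\qquad \alpha_0=1,\qquad \alpha_l=\alpha(2^{l-1})\quad(l\ge1),$$
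$$I_l=\int_0^{\alpha_l}Q^q(u)\,du,\qquad A=\sum_{l\ge0}N_l^{q/2}I_l .$$
Constants $C$ depend only on $d$ and the exponents involved. Since $\alpha(r)$ is nonincreasing,
\begin{equation}\label{A}
A\le C\sum_{r\ge0}(r+1)^{dq/2-1}\int_0^{\alpha(r)}Q^q(u)\,du .
\end{equation}

\section{Moment estimates for the Lebesgue-Riesz norm of the sums.}

The use of Grothendieck's inequality in the first lemma goes back to Dehling and Philipp \cite{DP}. Interpolation between a Hilbertian bound and a trivial one is a standard device, see \cite{Pi}.

{\bf Lemma 2.1.} {\it Let $Y$ be an integrable random element of any space $L^p$, $2\le p<\infty$. Suppose $\alpha(\sigma(Y),\F)\le\alpha\le1$, and put $Z=\E(Y|\F)-\E Y$.

(a) If $1\le s\le v\le\infty$ and $\vartheta:=1/s-1/v\le2/p$, then $\|Z\|_s\le C\alpha^\vartheta\|Y\|_v$.

(b) If $p/2\le s<\infty$, then $\E\|Z\|^s\le C\int_0^\alpha Q_Y^s(u)\,du$.}

{\bf Proof.} Consider the linear map $U\mapsto\E(U|\F)-\E U$ on $\sigma(Y)$-measurable variables. For real $f$ and $g$, measurable with respect to $\sigma(Y)$ and $\F$, one has $|{\rm Cov}(f,g)|\le4\alpha\|f\|_\infty\|g\|_\infty$. By Grothendieck's inequality the map therefore has norm at most $4K_G\alpha$ from $L^\infty(\Omega;L^2)$ to $L^1(\Omega;L^2)$. On every $L^w(\Omega;L^z)$ it has norm at most $2$.

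This proves (a) for $\vartheta\in\{0,1\}$. Otherwise define $w,z\in[1,\infty]$ by
$$1/v=(1-\vartheta)/w,\qquad 1/p=\vartheta/2+(1-\vartheta)/z .$$
The Riesz-Thorin theorem for mixed norms \cite{BP} gives (a) for simple functions, and approximation gives the general case.

For (b) we may assume $\alpha>0$. Split $Y$ according to whether $\|Y\|\le Q_Y(\alpha)$. By (a) with $v=\infty$, the first part contributes at most $C\alpha Q_Y^s(\alpha)$. The second part is supported by an event of probability at most $\alpha$, so it contributes at most $C\int_0^\alpha Q_Y^s$. Q.E.D.

Let $\eta_i=f(\xi_i)$ be a centered field in $L^p$. Define
$$Z_{i,0}=\eta_i,\qquad Z_{i,l}=\E(\eta_i|\F_{i,2^{l-1}})\quad(l\ge1).$$
Let $\prec$ be the lexicographic order. For a finite set $\Lambda$ and $i\in\Lambda$ put $Y_{i,0}=\eta_i$ and
$$Y_{i,l}=\sum\{\eta_j:\ j\in\Lambda,\ j\prec i,\ 2^{l-1}\le|j-i|<2^l\}\quad(l\ge1).$$
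The index set of this sum has at most $2^dN_l$ points and diameter less than $2^{l+1}$.

The next lemma is a dyadic form of the expansions in \cite{DR,DM2}. Its second inequality is of McLeish's type \cite{Mc}.

{\bf Lemma 2.2.} {\it Let $\Lambda$ have diameter less than $2^k$, let $2\le s<\infty$ and $\|\eta_0\|_s<\infty$. Then}
\begin{equation}\label{exp}
\E\Big\|\sum_{i\in\Lambda}\eta_i\Big\|^2\le C\sum_{i\in\Lambda}\sum_{l=0}^k\E\,\|Y_{i,l}\|\,\|Z_{i,l}\|,
\end{equation}
\begin{equation}\label{McL}
\Big\|\sum_{i\in\Lambda}\eta_i\Big\|_s\le C|\Lambda|^{1/2}\sum_{l=0}^kN_l^{1/2}\|Z_{0,l}\|_s .
\end{equation}

{\bf Proof.} Let $\phi(x)=\|x\|^s$. Differentiation and H\"older's inequality give $\|\phi''(x)\|\le C\|x\|^{s-2}$ for $x\ne0$. Hence
$$\|\phi'(x)-\phi'(y)\|\le C(\|x\|+\|y\|)^{s-2}\|x-y\| .$$
Put $U_{i,l}=\sum_{m\ge l}Y_{i,m}$, so that $U_{i,k+1}=0$. By convexity,
$$\phi\Big(\sum_{i\in\Lambda}\eta_i\Big)=\sum_{i\in\Lambda}[\phi(U_{i,0})-\phi(U_{i,1})]\le\sum_{i\in\Lambda}\sum_{l=0}^k\langle\phi'(U_{i,l})-\phi'(U_{i,l+1}),\eta_i\rangle .$$
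For $l\ge1$ the difference of derivatives is $\F_{i,2^{l-1}}$-measurable, so $\eta_i$ may be replaced by $Z_{i,l}$ under the expectation. Thus
\begin{equation}\label{exps}
\E\Big\|\sum_{i\in\Lambda}\eta_i\Big\|^s\le C\sum_{i,l}\E\,(\|U_{i,l}\|+\|U_{i,l+1}\|)^{s-2}\,\|Y_{i,l}\|\,\|Z_{i,l}\| .
\end{equation}
The case $s=2$ is (\ref{exp}).

Let $M$ be the maximum of $|\Gamma|^{-1/2}\|\sum_{i\in\Gamma}\eta_i\|_s$ over nonempty $\Gamma\subset\Lambda$. Apply (\ref{exps}) to a maximizing set. H\"older's inequality gives $M^s\le CM^{s-1}\sum_{l\le k}N_l^{1/2}\|Z_{0,l}\|_s$, which proves (\ref{McL}). Q.E.D.

{\bf Proposition 2.1.} {\it If $2\le p<4$, then $\E\|S(\Lambda)\|^2\le C|\Lambda|A$ for every finite $\Lambda$.}

{\bf Proof.} Here $q=2$, and we may assume $A<\infty$. Since $p<4$, we can fix $s\in(2,\infty)$ whose conjugate exponent satisfies $s'\ge p/2$. Put $\delta=1/2-1/s=1/s'-1/2>0$.

We estimate the terms of (\ref{exp}) for $\eta=\xi$. The term $l=0$ equals $I_0$, and terms with $\alpha_l=0$ vanish. For any other $l$ put $M=Q(\alpha_l)\le(I_l/\alpha_l)^{1/2}$. Write $Y_{i,l}=Y'+Y''$, where $Y'$ and $Y''$ are built from the centered versions of $\xi_j{\bf 1}_{\|\xi_j\|\le M}$ and $\xi_j{\bf 1}_{\|\xi_j\|>M}$.

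The triangle inequality and Lemma 2.1(b) give
$$\|Y''\|_2\,\|Z_{i,l}\|_2\le CN_lI_l .$$
Since $\int_0^{\alpha_j}\min(Q,M)^s\le M^{s-2}I_j$, inequality (\ref{McL}) and Lemma 2.1(b) give
$$\|Y'\|_s\le CN_l^{1/2}(I_l/\alpha_l)^{\delta}\sum_{j\le l+1}N_j^{1/2}I_j^{1/s}.$$
Lemma 2.1(b) also applies with exponent $s'$, and by H\"older's inequality
$$\|Z_{i,l}\|_{s'}\le C\alpha_l^{\delta}I_l^{1/2}.$$
The powers of $\alpha_l$ cancel in the product. We obtain
$$\E\,\|Y_{i,l}\|\,\|Z_{i,l}\|\le CN_lI_l+C\sum_{j\le l+1}(N_j/N_l)^{\delta}(N_lI_l)^{1/s'}(N_jI_j)^{1/s}.$$
The product of the last two factors is at most $N_lI_l+N_jI_j$. Summing the geometric series, we see that the sum over $l$ is at most $CA$. Q.E.D.

For the rest of this section $p>4$, so that $q=p/2>2$. We use a recursion over scales driven by conditional variances, in the spirit of the scalar inequalities of \cite{MP}. It needs the following Burkholder-Rosenthal inequality, of which two-sided forms are known \cite{DY}.

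{\bf Lemma 2.3.} {\it Let $\Delta_1,\dots,\Delta_K$ be martingale differences in $L^q(\Omega;L^p)$, and let $V_j(t)$ be the conditional variance of $\Delta_j(t)$ given the past. Then}
$$\Big\|\sum_j\Delta_j\Big\|_q\le C\Big(\sum_j\|V_j^{1/2}\|_q^2\Big)^{1/2}+C\Big(\sum_j\|\Delta_j\|_q^q\Big)^{1/q}.$$

{\bf Proof.} By Taylor's formula there is $c\ge p^2/4$ such that $\|x+y\|^p\le\Phi+c\|y\|^p$, where
$$\Phi=\int|x|^{p-2}(x^2+pxy+cy^2)\,d\mu\ge0 .$$
Take square roots. For $x\ne0$, concavity gives $\sqrt\Phi\le\|x\|^q+(\Phi-\|x\|^p)/(2\|x\|^q)$, while $\Phi=0$ for $x=0$.

Apply this with $x=M_{j-1}:=\Delta_1+\dots+\Delta_{j-1}$ and $y=\Delta_j$. The linear term has mean zero, so
$$\E\|M_j\|^q\le\E\|M_{j-1}\|^q+C\,\E\|M_{j-1}\|^{q-2}\|V_j^{1/2}\|^2+C\,\E\|\Delta_j\|^q .$$
Since $\|M_j\|_q$ is nondecreasing, summation gives
$$\|M_K\|_q^q\le C\|M_K\|_q^{q-2}\sum_j\|V_j^{1/2}\|_q^2+C\sum_j\|\Delta_j\|_q^q,$$
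and the lemma follows. Q.E.D.

The next estimate is the main step for $p>4$.

{\bf Lemma 2.4.} {\it Let $A<\infty$. Let $J$ lie in a cube of side $2^k$, and let $\G$ be a sigma-field contained in $\F_{i,2^k}$ for every $i\in J$. Put
$$\Sigma(t)=\big(N_k^{-1}\,\E(S(J)(t)^2\,|\,\G)\big)^{1/2}.$$
Then $\E\|\Sigma\|^q\le CA$.}

{\bf Proof.} Write $\E'=\E(\cdot|\G)$ and $\sigma^2(t)=\E\xi_0^2(t)$. By Minkowski's inequality $\|\sigma\|\le\|\xi_0\|_2$, so $\|\sigma\|^q\le I_0$. The field vanishes on $\{\sigma=0\}$, and we discard this set.

{\it Step 1: the set where the conditional second moments are large.} Put
$$R=N_k^{-1}\sum_{i\in J}|\E'\xi_i^2-\sigma^2|,\qquad G=\{R\le\sigma^2\}\subset\Omega\times T .$$
Apply Lemma 2.1(b) to $\xi_i^2$ in the space $L^{p/2}$, with exponent $q/2=p/4$. It gives $\E\|R^{1/2}\|^q\le CI_{k+1}$. By the Cauchy-Schwarz inequality $\Sigma^2\le N_k(\sigma^2+R)$, and outside $G$ this is at most $2N_kR$. Therefore
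$$\E\|\Sigma{\bf 1}_{G^c}\|^q\le CN_k^{q/2}I_{k+1}\le CA .$$

{\it Step 2: decomposition by pointwise size.} Put
$$\xi_i^{(0)}=\xi_i{\bf 1}_{|\xi_i|\le\sigma},\qquad \xi_i^{(m)}=\xi_i{\bf 1}_{2^{m-1}\sigma<|\xi_i|\le2^m\sigma}\quad(m\ge1).$$
Define $\Sigma_m$ like $\Sigma$, with $\xi_i^{(m)}-\E\xi_i^{(m)}$ in place of $\xi_i$. The conditional Minkowski inequality gives $\Sigma\le\sum_m\Sigma_m$.

Fix $m$ and let $\eta_i=\xi_i^{(m)}-\E\xi_i^{(m)}$. Then $|\eta_i|\le2^{m+1}\sigma$ and $\eta_i^2\le2\xi_i^2+2\sigma^2$. Let $P_0$ be the diagonal of $J^2$. For $1\le l\le k$ let $P_l$ consist of the pairs $(i,j)\in J^2$ with $j\prec i$ and $2^{l-1}\le|i-j|<2^l$. Then
$$\Sigma_m^2\le2\sum_{l=0}^kN_lH_l,\qquad H_l:=\frac1{N_kN_l}\sum_{(i,j)\in P_l}|\E'\eta_i\eta_j| .$$
Each site belongs to at most $CN_l$ pairs of $P_l$. We have two bounds:
\begin{equation}\label{H}
H_l\le C\sigma^2\ \hbox{ on }G,\qquad H_l\le C2^m\sigma\zeta_l,\quad\hbox{where }\zeta_l=N_k^{-1}\sum_{i\in J}\E'|Z_{i,l}| .
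\end{equation}
The first follows from $2|\eta_i\eta_j|\le\eta_i^2+\eta_j^2$. The second follows from the identity $\E'\eta_i\eta_j=\E'Z_{i,l}\eta_j$ for $(i,j)\in P_l$.

{\it Step 3: summation over distances.} For numbers $0\le h_l\le1$,
\begin{equation}\label{lac}
\Big(\sum_lN_lh_l\Big)^q\le C\sum_lN_l^qh_l^2 .
\end{equation}
Indeed, denote the sum on the right by $y^q$, with $y>0$. On the left, the terms with $N_l\le y$ add up to at most $2y$. By the Cauchy-Schwarz inequality and $q>2$, the others add up to at most $y^{q/2}(\sum_{N_l>y}N_l^{2-q})^{1/2}\le Cy$.

Use (\ref{lac}) with $h_l=H_l/(C\sigma^2)$, and then the second bound in (\ref{H}). On $G$ this gives
$$\Sigma_m^p\le C\sum_lN_l^q\,4^m\sigma^{p-2}\zeta_l^2 .$$
Introduce the Hilbert norm $|x|_m^2=4^m\int x^2\sigma^{p-2}d\mu$. Integrate over $T$, take the square root and then the expectation:
$$\E\|\Sigma_m{\bf 1}_G\|^q\le C\sum_lN_l^{q/2}\,\E|\zeta_l|_m\le C\sum_lN_l^{q/2}\,\E|Z_{0,l}|_m .$$

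{\it Step 4: summation over sizes.} For $m\ge1$ we have $\sigma\le2^{1-m}|\xi_0|$ on the support of $\xi_0^{(m)}$. Hence
$$|\xi_0^{(m)}|_m\le C2^{-m(p-4)/2}\|\xi_0\|^q .$$
Also $|\xi_0^{(0)}|_0\le\|\sigma\|^q\le I_0$, and $\alpha_lI_0\le I_l$ because $Q$ is nonincreasing. Apply Lemma 2.1(b) in the Hilbert space $L^2(4^m\sigma^{p-2}\mu)$ with exponent $1$. For every $m\ge0$ it gives
$$\E|Z_{0,l}|_m\le C2^{-m(p-4)/2}I_l .$$
Thus $\|\Sigma_m{\bf 1}_G\|_q\le C2^{-m(p-4)/p}A^{1/q}$. This is summable in $m$ because $p>4$. Q.E.D.

{\bf Proposition 2.2.} {\it If $p>4$, then $\E\|S(\Lambda)\|^{p/2}\le Cn^{dp/4}A$ for every $\Lambda\subset\Lambda_n$.}

{\bf Proof.} Assume $A<\infty$. Let $x_k$ be the maximum of $N_k^{-1/2}\|S(\Lambda)\|_q$ over subsets $\Lambda$ of a cube of side $2^k$. Then $x_0\le A^{1/q}$.

Divide a cube of side $2^{k+m}$ into $K=2^{md}$ cubes of side $2^k$. Sort them into $2^d$ classes by the parities of their coordinates. Distinct cubes of one class are at distance greater than $2^k$.

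Fix a class and list its cubes in lexicographic order. Let $J_1,J_2,\dots$ be their intersections with $\Lambda$, and let $\G_j$ be generated by the observations in $J_1,\dots,J_{j-1}$. The variables $\Delta_j=S(J_j)-\E(S(J_j)|\G_j)$ are martingale differences. By the definition of $x_k$, Lemma 2.4 and Lemma 2.1(b),
$$\|\Delta_j\|_q\le2N_k^{1/2}x_k,\qquad \|V_j^{1/2}\|_q\le CN_k^{1/2}A^{1/q},$$
$$\|\E(S(J_j)|\G_j)\|_q\le CN_kI_{k+1}^{1/q}\le CN_k^{1/2}A^{1/q}.$$
Apply Lemma 2.3 and add the classes. With $C$ independent of $k$ and $K$,
$$x_{k+m}\le CK^{1/q-1/2}x_k+CK^{1/2}A^{1/q}.$$
Since $q>2$, we can fix $m$ so that the coefficient of $x_k$ is at most $1/2$. Then $x_{jm}\le CA^{1/q}$ for all $j$. Finally, $\Lambda_n$ lies in a cube of side $2^{jm}\le2^mn$. Q.E.D.

\section{Main result: Central Limit Theorem and the exact mixing rate.}

By a {\it rate} we mean a nonincreasing sequence $a(r)\in(0,1]$, $r\ge1$, tending to zero.

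{\bf Theorem 3.1.} {\it Let $2\le p<\infty$, $p\ne4$, $q=\max(2,p/2)$ and $d\ge1$.

(a) A stationary, ergodic, centered field in $L^p$ satisfies the CLT if its one-point coefficients satisfy
\begin{equation}\label{main}
\sum_{r\ge0}(r+1)^{dq/2-1}\int_0^{\alpha(r)}Q^q(u)\,du<\infty .
\end{equation}
For $p<4$ this is condition (\ref{DMR}). The limit $S$ satisfies $\E f(S)^2=\sum_{i\in\Z^d}\E f(\xi_0)f(\xi_i)$ for all $f\in(L^p)^*$.

(b) Let $a$ be a rate. All bounded, stationary, ergodic, centered fields in $L^p$ with $\alpha(r)\le a(r)$, $r\ge1$, satisfy the CLT if and only if}
\begin{equation}\label{rate}
\sum_{r\ge1}r^{\,d\max(1,p/4)-1}\,a(r)<\infty .
\end{equation}

{\bf Proof.} (a) We use Dedecker's theorem \cite{De} (see also \cite{DR} for $d=1$). If a real, stationary, ergodic, centered field $X$ satisfies (\ref{DMR}), then $n^{-d/2}\sum_{i\in\Lambda_n}X_i$ converges in law to a centered normal variable with variance $\sum_i\E X_0X_i$.

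We may assume $\xi_0\not\equiv0$. The inequalities $\int_0^\alpha Q^q\ge\alpha I_0$ and $Q^2\le1+Q^q$ show that (\ref{main}) implies (\ref{DMR}). Hence every $f(S_n)$ has the stated normal limit, and it remains to prove tightness.

Choose finite-rank contractions $\Pi_m$ of $L^p$ that converge strongly to the identity, for instance averaging operators over finite families of disjoint sets. The mixing coefficients of the field $\xi_i-\Pi_m\xi_i$ are at most $\alpha(r)$. Its quantile function is at most $2Q$ and tends to zero pointwise on $(0,1)$. By Propositions 2.1 and 2.2, inequality (\ref{A}) and dominated convergence,
\begin{equation}\label{flat}
\sup_n\E\|S_n\|<\infty,\qquad\lim_{m\to\infty}\sup_n\E\|S_n-\Pi_mS_n\|=0 .
\end{equation}
So the $S_n$ are bounded in probability and uniformly close to finite-dimensional subspaces. This implies tightness \cite[Chapter 2]{LT}.

(b) Sufficiency follows from (a). Necessity is Theorem 4.1 below. Q.E.D.

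The next statement has stronger logarithmic requirements, but it includes $p=4$ and allows low moments. For $d=1$ it also follows from \cite{Cu} and Lemma 2.1.

{\bf Theorem 3.2.} {\it Let $2\le p<\infty$, $2<v\le\infty$ and $\vartheta=\min(2/p,\ 1/2-1/v)$. A stationary, ergodic, centered field satisfies the CLT if $\|\xi_0\|_v<\infty$ and $\sum_{r\ge1}r^{d/2-1}\alpha(r)^\vartheta<\infty$. The series converges, in particular, if}
$$\alpha(r)=O(r^{-\lambda}),\qquad\lambda>d\max\Big(\frac p4,\ \frac1{1-2/v}\Big).$$

{\bf Proof.} The hypothesis gives $\sum_lN_l^{1/2}\alpha_l^\vartheta<\infty$. Since $\int_0^\alpha Q^2\le\alpha^{2\vartheta}\|\xi_0\|_v^2$, condition (\ref{DMR}) holds. For $\eta=\xi$ and for $\eta=\xi-\Pi_m\xi$, Lemma 2.1(a) gives
$$\|Z_{0,l}\|_2\le\min(C\alpha_l^\vartheta\|\xi_0\|_v,\ \|\eta_0\|_2).$$
Now (\ref{McL}) with $s=2$ and dominated convergence give (\ref{flat}). We conclude as before. Q.E.D.

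{\bf Remark 3.1.} Theorems 3.1(a) and 3.2 apply a fortiori to stationary sequences with Rosenblatt's coefficient, and ergodicity is then automatic. For polynomial rates the condition of \cite{FOS} is $\lambda>pv/(2(v-p))$, with $v>p$ and $p$ even. Theorem 3.2 needs only $\lambda>\max(p/4,\,v/(v-2))$, with any $v>2$ and any real $p\ge2$.

\section{Necessity of the rate. The case $p=4$.}

{\bf Theorem 4.1.} {\it Let $2\le p<\infty$, $d\ge1$, and let $a$ be a rate for which the series (\ref{rate}) diverges. There is a bounded, stationary, ergodic, centered field in $L^p$ with $\alpha(r)\le a(r)$ for all $r\ge1$, such that $\|S_n\|$ is not bounded in probability.}

{\bf Theorem 4.2.} {\it The same conclusion holds for $p=4$, $d=1$ and $a(r)=r^{-1}\log^{-b}(r+2)$, $0\le b<3/2$. In particular, summability of the one-point coefficients does not imply the CLT for bounded ergodic sequences in $L^4$.}

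Long blocks of equal signs are the classical source of scalar counterexamples. For $p>4$, and in Theorem 4.2, we hide such blocks in a sparse random set of coordinates. A single observation is then weakly correlated with that set, while the $L^p$ norm of the sum detects it.

Let $\rho(U,V)$ denote maximal correlation. For independent pairs $(U_j,V_j)$ one has the tensorization identity \cite{Wi}
\begin{equation}\label{tens}
\rho\big((U_j)_j,(V_j)_j\big)=\sup_j\rho(U_j,V_j).
\end{equation}
Also $\rho(U,V)\le\rho(U,W)$ if $U$ and $V$ are conditionally independent given $W$.

Let $\nu_u$ be the law on $\{-1,0,1\}$ with $\nu_u(1)=\nu_u(-1)=u/2$. Let $0<\theta\le u\le1$, and let $W$ have law $\nu_\theta$. We say that $\chi$ is {\it planted from $W$ with density $u$} if $\chi=W$ when $W\ne0$, and otherwise $\chi$ is drawn afresh from $\nu_{(u-\theta)/(1-\theta)}$. Then $\chi$ has law $\nu_u$.

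{\bf Lemma 4.1.} {\it In this situation $\rho(\chi,W)\le\sqrt{2\theta/u}$.}

{\bf Proof.} We may assume $\theta\le1/2$. Let $\E f(\chi)=0$ and $g=\E(f(\chi)|W)$. Then $\E g^2{\bf 1}_{W\ne0}\le(\theta/u)\E f(\chi)^2$. Since $\E g=0$ and $g$ is constant on $\{W=0\}$, the Cauchy-Schwarz inequality gives
$$\E g^2{\bf 1}_{W=0}\le\frac\theta{1-\theta}\,\E g^2{\bf 1}_{W\ne0}.$$
Add the two bounds. Q.E.D.

Let $\omega$ be Haar distributed on the $d$-th power of the group of $2$-adic integers. For every $L$ it defines a uniformly shifted partition of $\Z^d$ into cubes of side $2^L$, called $L$-cubes. These partitions are nested.

A {\it component} is a field $\eta$ obtained by placing independent copies of one random configuration on the $L$-cubes, for some $L$. Its values lie in ${\mathbb R}^D$ with the norm $(D^{-1}\sum_t|x(t)|^p)^{1/p}$. Each configuration may carry a random {\it label}. Let $\Theta$ consist of $\omega$ and all the labels. Let $\varrho(r)$ be the maximal correlation, conditionally on $\Theta$, between $\eta_0$ and the observations at the sites that define $\F_{0,r}$.

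{\bf Lemma 4.2.} {\it Let $a$ be a rate. Suppose that for all $\varepsilon\in(0,1)$ and $B\ge1$ there is a component with the following properties.

(i) $\eta_0$ is symmetric and independent of $\Theta$, and $\|\eta_0\|\le2$.

(ii) $\E\varrho(r)\le\varepsilon a(r)$ for all $r\ge1$.

(iii) $\PP(\|\sum_{i\in\Lambda_n}\eta_i\|\ge Bn^{d/2})\ge1/2$ for some $n$.

Then the conclusion of Theorem 4.1 holds for $a$.}

{\bf Proof.} Take components $\eta^{(m)}$, $m\ge1$, with $\varepsilon=2^{-m}$ and $B=m2^m$. Let them share $\omega$ and be otherwise independent. Put $\xi_i=(2^{-m}\eta_i^{(m)})_m$ in the $\ell^p$-sum of their spaces, which embeds isometrically in $L^p$. This field is stationary, bounded and centered. By (iii), for each $m$ there is $n$ with $\PP(\|S_n\|\ge m)\ge1/2$.

Now let $\Theta$ include the labels of all the components. By (i), $\xi_0$ is independent of $\Theta$. For events $E\in\sigma(\xi_0)$ and $F\in\F_{0,r}$, identity (\ref{tens}) and property (ii) therefore give
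$$|{\rm Cov}({\bf 1}_E,{\bf 1}_F)|=|\E\,{\rm Cov}({\bf 1}_E,{\bf 1}_F|\Theta)|\le\E\sup_m\varrho_m(r)\le a(r).$$

To prove ergodicity, let $f$ be a bounded function of finitely many variables $\eta_i^{(m)}$. Given $\omega$, its translates have a finite range of dependence. So the averages of the translates of $f-\E(f|\omega)$ over $\Lambda_n$ tend to zero in $L^2$. Those of $\E(f|\omega)$ tend to $\E f$, because translations act ergodically on $\omega$. Such functions $f$ are dense, so the field is ergodic. Q.E.D.

{\bf Proof of Theorem 4.1.} Put $e_l=a(2^l)-a(2^{l+1})$. Since $a(2^l)=\sum_{j\ge l}e_j$,
\begin{equation}\label{e}
\sum_{l:\,2^l>r}e_l\le a(r),\qquad\sum_lN_l^{\max(1,p/4)}e_l=\infty .
\end{equation}

We build a component from a probability vector $(v_l)_{0\le l\le L}$ and numbers $\theta_l\in(0,1]$. An $L$-cube receives the label $l$ with probability $v_l$. Given the label, each coordinate $t$ is independently marked, for the whole $L$-cube, with probability $\theta_l$. If $t$ is unmarked, the $\eta_i(t)$ are independent symmetric signs. If $t$ is marked, then $\eta_i(t)$ is constant on each $l$-cube inside the $L$-cube, and these constants are independent symmetric signs. Given $\Theta$, the coordinates are independent and identically distributed.

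Given $\Theta$, the vector $\eta_0$ is uniform on $\{-1,1\}^D$, so (i) holds. Let $l$ be the label at the origin. If $2^l\le r$, all sites at distance at least $r$ lie outside the $l$-cube of the origin, and $\varrho(r)=0$.

In any case, let $W_t$ be the sign of that $l$-cube if $t$ is marked, and zero otherwise. Then $\eta_0(t)$ is planted from $W_t$ with density $1$. Given $W_t$, it is independent of the other sites. Lemma 4.1 and (\ref{tens}) yield
$$\E\varrho(r)\le\sum_{l:\,2^l>r}v_l\sqrt{2\theta_l}.$$
By (\ref{e}), property (ii) holds as soon as
\begin{equation}\label{v}
v_l\sqrt{2\theta_l}\le\varepsilon e_l\qquad(1\le l\le L).
\end{equation}

It remains to arrange (iii). Write $X_n(t)=\sum_{i\in\Lambda_n}\eta_i(t)$. By the conditional law of large numbers over the coordinates,
\begin{equation}\label{LLN}
\|X_n\|^p\to\E(|X_n(1)|^p\,|\,\Theta)\quad\hbox{in probability as }D\to\infty .
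\end{equation}

{\it The case $p\le4$.} Take $\theta_l=1$ for all $l$ and $v_l=\varepsilon e_l/2$ for $1\le l\le L$. Give the remaining mass to $v_0$. Then $\E(X_n(1)^2|\Theta)$ is at least $N_L$ times the sum of $N_{\rm label}$ over the $L$-cubes inside $\Lambda_n$. Divided by $n^d$, this lower bound tends in probability to $\sum_{l\le L}v_lN_l$ as $n\to\infty$. By (\ref{e}) the limit is arbitrarily large for large $L$. Choose $L$, then $n$, then $D$. Since $p\ge2$, relation (\ref{LLN}) gives (iii).

{\it The case $p>4$.} Fix $K\ge1$ and $l_0\ge1$ with $N_{l_0}^{p/4}\ge K$. Put $\theta_l=K^2N_l^{-p/2}$ for $l\ge l_0$. Then (\ref{v}) becomes
$$v_l\le\varepsilon e_lN_l^{p/4}/(\sqrt2K).$$
By (\ref{e}) these bounds have an infinite sum. So for some $L$ there is a probability vector supported on $[l_0,L]$ that satisfies them.

For $n=2^{L+1}$ the set $\Lambda_n$ contains a whole $L$-cube. Let $l$ be its label. Given $\Theta$, the other cubes make independent centered contributions, so Jensen's inequality gives
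$$\E(|X_n(1)|^p\,|\,\Theta)\ge\theta_l(N_LN_l)^{p/2}=K^2(n/2)^{dp/2}.$$
Choose $K$ large and then $D$ large to obtain (iii). Lemma 4.2 completes the proof. Q.E.D.

{\bf Proof of Theorem 4.2.} Here many time scales act on the same hidden coordinates, each with its own amplitude. No labels are needed. Fix an integer $K\ge1$ and take $L=2K$. Number the sites of each $L$-interval from $1$ to $4^K$, from left to right. For $1\le l\le K$, {\it zone} $l$ consists of the positions in $(2^{K+l-1},2^{K+l}]$. Put
$$h_l=K^{-1/4}2^{K-l},\qquad u_l=16^{\,l-K},\qquad\kappa=\frac\varepsilon2(2K)^{-b},\qquad\theta=\kappa^216^{-K}.$$

For each $L$-interval and each coordinate $t$, draw $W_t$ independently from $\nu_\theta$. If the site $i$ lies in zone $l$ of this interval, plant $\chi_{i,l}(t)$ from $W_t$ with density $u_l$. Draw every other $\chi_{i,l}(t)$ from $\nu_{u_l}$. All fresh draws are independent. Define
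$$Y_i(t)=\sum_{l=1}^Kh_l\chi_{i,l}(t),\qquad\eta_i=Y_i{\bf 1}_{\|Y_i\|\le2}.$$

Given $\omega$, the variables $\chi_{0,l}(t)$ are independent with laws $\nu_{u_l}$, so (i) holds. Moreover,
$$\E Y_0(t)^4\le\sum_lh_l^4u_l+3\Big(\sum_lh_l^2u_l\Big)^2\le1+\frac{16}{3K}<2^4 .$$
Therefore $\PP(\eta_i\ne Y_i)\to0$ as $D\to\infty$.

The origin lies in zone $l$ with probability $2^{l-K-1}$. In that case Lemma 4.1 and (\ref{tens}) give
$$\varrho(r)\le\sqrt{2\theta/u_l}=\sqrt2\,\kappa\,4^{-l}.$$
If also $2^{K+l}\le r$, then all sites $j\le-r$ lie in earlier intervals, and $\varrho(r)=0$. If the origin lies in no zone, again $\varrho(r)=0$. Thus
$$\E\varrho(r)\le\kappa\sum_{l\le K:\ 2^{K+l}>r}2^{-K-l}\le\frac{2\kappa}r\,{\bf 1}_{r<4^K}.$$
Since $\log(r+2)\le2K$ for $r<4^K$, this proves (ii).

Take $n=2\cdot4^K$, so that $\Lambda_n$ contains a whole $L$-interval. Given $\omega$ and the variable $W_t$ of that interval, the mean of $\sum_{i\in\Lambda_n}Y_i(t)$ is
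$$W_t\sum_{l=1}^K2^{K+l-1}h_l=W_t\,K^{3/4}4^K/2 .$$
By Jensen's inequality,
$$\E\Big(\Big|\sum_{i\in\Lambda_n}Y_i(t)\Big|^4\,\Big|\,\omega\Big)\ge\theta\,(K^{3/4}4^K/2)^4=\kappa^2K^3n^2/64 .$$
Since $b<3/2$, we have $\kappa^2K^3\to\infty$ as $K\to\infty$. Choose $K$ large and then $D$ large. The law of large numbers over the coordinates gives (iii), and Lemma 4.2 applies. Q.E.D.

\section{Concluding remarks.}

{\bf A.} The exact threshold at $p=4$ remains open. For bounded sequences and $a(r)=r^{-1}\log^{-b}(r+2)$, Theorem 3.2 gives the CLT when $b>2$, and Theorem 4.2 gives a counterexample when $b<3/2$. That counterexample uses the one-sided form of the coefficient. For $d\ge2$ we do not know whether (\ref{rate}) suffices at $p=4$.

{\bf B.} For $p>4$, condition (\ref{main}) is exact for bounded fields. For unbounded ones it is not necessary, as Theorem 3.2 shows. It would be interesting to decide whether (\ref{DMR}) together with $\sum r^{dp/4-1}\alpha(r)<\infty$ is sufficient.

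{\bf C.} The necessity statements concern the one-point coefficient. We do not claim that (\ref{rate}) is necessary when the same rate is imposed on Rosenblatt's full coefficient.

\begin{thebibliography}{99}

\bibitem{BP} A. Benedek, R. Panzone. The spaces $L^P$, with mixed norm. Duke Math. J. 28 (1961), 301--324.

\bibitem{Bi} A. Bigot. Central limit theorem under the Dedecker-Rio condition in some Banach spaces. arXiv:2307.01564.

\bibitem{Bo} E. Bolthausen. On the central limit theorem for stationary mixing random fields. Ann. Probab. 10 (1982), 1047--1050.

\bibitem{Br} R.C. Bradley. A caution on mixing conditions for random fields. Statist. Probab. Lett. 8 (1989), 489--491.

\bibitem{Cu} C. Cuny. Invariance principles under the Maxwell-Woodroofe condition in Banach spaces. Ann. Probab. 45 (2017), 1578--1611.

\bibitem{De} J. Dedecker. A central limit theorem for stationary random fields. Probab. Theory Related Fields 110 (1998), 397--426.

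\bibitem{DM1} J. Dedecker, F. Merlev\`ede. The conditional central limit theorem in Hilbert spaces. Stochastic Process. Appl. 108 (2003), 229--262.

\bibitem{DM2} J. Dedecker, F. Merlev\`ede. Moment bounds for dependent sequences in smooth Banach spaces. arXiv:1404.0563.

\bibitem{DR} J. Dedecker, E. Rio. On the functional central limit theorem for stationary processes. Ann. Inst. H. Poincar\'e Probab. Statist. 36 (2000), 1--34.

\bibitem{DP} H. Dehling, W. Philipp. Almost sure invariance principles for weakly dependent vector-valued random variables. Ann. Probab. 10 (1982), 689--701.

\bibitem{DY} S. Dirksen, I. Yaroslavtsev. $L^q$-valued Burkholder-Rosenthal inequalities and sharp estimates for stochastic integrals. Proc. London Math. Soc. 119 (2019), 1633--1693.

\bibitem{DMR} P. Doukhan, P. Massart, E. Rio. The functional central limit theorem for strongly mixing processes. Ann. Inst. H. Poincar\'e Probab. Statist. 30 (1994), 63--82.

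\bibitem{FOS} M.R. Formica, E. Ostrovsky, L. Sirota. Central Limit Theorem in Lebesgue-Riesz spaces for weakly dependent random sequences. arXiv:1912.00338.

\bibitem{LT} M. Ledoux, M. Talagrand. Probability in Banach Spaces. Springer, 1991.

\bibitem{Mc} D.L. McLeish. A maximal inequality and dependent strong laws. Ann. Probab. 3 (1975), 829--839.

\bibitem{MP} F. Merlev\`ede, M. Peligrad. Rosenthal-type inequalities for the maximum of partial sums of stationary processes and examples. Ann. Probab. 41 (2013), 914--960.

\bibitem{MPU} F. Merlev\`ede, M. Peligrad, S. Utev. Sharp conditions for the CLT of linear processes in a Hilbert space. J. Theoret. Probab. 10 (1997), 681--693.

\bibitem{Pi} G. Pisier. Complex interpolation between Hilbert, Banach and operator spaces. arXiv:0802.0476.

\bibitem{Wi} H.S. Witsenhausen. On sequences of pairs of dependent random variables. SIAM J. Appl. Math. 28 (1975), 100--113.

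\end{thebibliography}

\end{document}
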